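\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{array}
\usepackage{cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}

\begin{document}

\title{A Counting Proof of the Computational Trade-off in Hierarchical Gradient Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hierarchical distributed learning, workers reach the master through edge nodes, and both layers may contain stragglers. Tang, Li, Chen and Chen showed that tolerating $s_e$ edge stragglers and $s_w$ straggling workers per edge node forces each of $M$ equally loaded workers to process at least a fraction $(s_e+1)(s_w+1)/M$ of the data, and they gave a matching scheme. The known matching schemes rest on random matrices, MDS codes or polynomial interpolation. In this paper, we prove both directions by counting alone. The lower bound counts the copies of one sub-dataset. The scheme follows from the fact that $s$ arcs cannot connect $s+2$ vertices. Its encoding coefficients are integers of magnitude at most $(s_e+1)(s_w+1)$, and each decoder only adds, subtracts and divides once by a small integer. The same argument gives the minimum load for all parameters, including those for which the bound is not attainable.
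\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{G}{radient} coding \cite{tandon} protects distributed gradient descent against slow workers, or \textit{stragglers}. Each part of the data is given to several workers, and each worker returns one linear combination of its partial gradients. The combinations are chosen so that the full gradient can be computed without the slowest replies.

In edge computing, the replies are first aggregated at edge nodes, and a slow edge node cuts off all of its workers. The main theorem of Tang et al.\ \cite{tang} is the trade-off between load and straggler tolerance in this architecture. It consists of a lower bound \cite[Theorem 1]{tang} and a scheme that attains it \cite[Section III]{tang}. An elementary proof meets one obstacle in each half.
\begin{itemize}
\item First, the lower bound in \cite{tang} applies the single-layer bound twice. In between, it needs each edge node to be responsible for a proportional share of the data, which an arbitrary scheme does not guarantee.
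\item Second, the familiar elementary gradient code, fractional repetition \cite{tandon}, is optimal only when the nodes split evenly into groups. For general parameters, \cite{tang} imports codes built from random matrices or MDS codes \cite{tandon,wang,raviv}. The simplest alternative we know is due to Gholami et al.\ \cite{gholami}: given a suitable data allocation, it builds two levels of polynomials and interpolates them.
\end{itemize}

We avoid the first obstacle by following one sub-dataset through both layers. We remove the second by letting a node belong to two groups and carry partial gradients from one to the other. Our contributions are as follows:
\begin{itemize}
\item We prove the lower bound in one counting step, for arbitrary encoders and decoders.
\item We prove achievability with a single-layer code that is, to our knowledge, new. This is the main simplification. One array gives both the allocation and the coefficients, and the proof uses no polynomial, rank argument, random choice or earlier code.
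\item As a by-product, we characterize all feasible loads, balanced or not. This shows that our proof covers every case in which the bound is attainable.
\end{itemize}
The runtime optimization in \cite{tang} is a separate subject and is not treated here.

\textbf{Roadmap}. Section \ref{sec:model} states the theorem and proves the lower bound. Section \ref{sec:scheme} builds the scheme, which completes the proof. Section \ref{sec:load} treats general loads, Section \ref{sec:related} compares with earlier arguments, and Section \ref{sec:conclusion} concludes.

\section{System Model and Computational Trade-off}\label{sec:model}
In this section, we recall the model of \cite{tang}, state the trade-off and prove its first half.

\textbf{Notation}. We write $[x]=\{1,\dots,x\}$.

\subsection{System Model}
A master is connected to edge nodes $E_1,\dots,E_n$, and $E_i$ is connected to its own workers $W_{(i,1)},\dots,W_{(i,m_i)}$. Let $M=\sum_i m_i$. The data consist of sub-datasets $\mathcal{D}_1,\dots,\mathcal{D}_K$, whose partial gradients $g_1,\dots,g_K$ are arbitrary vectors in $\mathbb{R}^d$. The master wants
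\begin{equation}
g=g_1+\dots+g_K .
\end{equation}

Fix integers $0\le s_e<n$ and $0\le s_w<\min_i m_i$. In a scheme of \textit{load} $D$, each worker holds at most $D$ sub-datasets, fixed in advance, and sends a function of their partial gradients. Edge node $E_i$ hears from a set $\mathcal{F}_i$ of $m_i-s_w$ of its workers, and sends a function of $\mathcal{F}_i$ and their messages. The master hears from a set $\mathcal{F}$ of $n-s_e$ edge nodes. The scheme is \textit{tolerant} if the master recovers $g$ for every choice of these sets.

A scheme is \textit{linear} if every node outputs one vector of $\mathbb{R}^d$, a linear combination of its inputs whose coefficients depend only on which of those inputs are available.

\subsection{Computational Trade-off}
Define
\begin{equation}\label{eq:def}
D_0=\frac{(s_e+1)(s_w+1)K}{M},\qquad n_i=\frac{(s_e+1)Km_i}{M}.
\end{equation}

\begin{theorem}[Tang et al.\ \cite{tang}]\label{thm:main}
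(a) The load of every tolerant scheme satisfies $D\ge D_0$, that is,
\begin{equation}\label{eq:bound}
\frac{D}{K}\ge\frac{(s_e+1)(s_w+1)}{\sum_{i=1}^n m_i}.
\end{equation}
(b) If $D_0$ and all $n_i$ are integers, and $n_i\le K$ for all $i$, then there is a tolerant linear scheme of load $D_0$.
\end{theorem}

The hypotheses of (b) are implicit in the construction of \cite{tang}, which gives $n_i$ of the $K$ sub-datasets to $E_i$ and $D_0$ of them to each worker. Corollary \ref{cor:equal} below shows that they are necessary.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Say that $E_i$ \textit{protects} $\mathcal{D}_k$ if at least $s_w+1$ of its workers hold $\mathcal{D}_k$. We claim that
\begin{equation}\label{eq:protect}
\text{at least $s_e+1$ edge nodes protect each $\mathcal{D}_k$.}
\end{equation}
Otherwise, choose $\mathcal{F}$ among the edge nodes that do not protect $\mathcal{D}_k$, and choose their sets $\mathcal{F}_i$ among the workers that do not hold $\mathcal{D}_k$. Changing $g_k$ then changes $g$ but nothing that the master receives, a contradiction. So each sub-dataset has at least $(s_e+1)(s_w+1)$ copies, and $MD\ge K(s_e+1)(s_w+1)$.
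\end{proof}

\textbf{Example 1}: The running example of \cite{tang} has $n=3$, $m_i=3$, $K=9$ and $s_e=s_w=1$. Each of the nine sub-datasets needs four copies and there are nine workers, so $D\ge4$.

The multi-layer bound \cite[Corollary 2]{tang} follows in the same way. Its proof is in the Appendix.

\begin{corollary}\label{cor:layers}
Consider a tree with the master in layer $0$ and $M=q_1\cdots q_L$ workers in layer $L$, where only the workers hold data. Suppose that each node in layer $l-1$ has $q_l$ children, any $s_l<q_l$ of which may straggle. Then every tolerant scheme satisfies
\begin{equation}
\frac{D}{K}\ge\frac{1}{M}\prod_{l=1}^L(s_l+1).
\end{equation}
Equality is attainable if $K_l=K\prod_{u\le l}\frac{s_u+1}{q_u}$ is an integer for every $l\in[L]$.
\end{corollary}

\section{Hierarchical Gradient Coding Scheme Design}\label{sec:scheme}
In this section, we prove Theorem \ref{thm:main}(b). Both layers use the following code, in which $p$ senders deliver a sum despite $s$ stragglers.

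\begin{lemma}\label{lem:code}
Let $h=h_1+\dots+h_N$ be a sum of vectors, let $s\ge0$ be an integer, and let $\ell_1,\dots,\ell_p\in\{0,\dots,N\}$ have sum at least $(s+1)N$. There are linear combinations $y_1,\dots,y_p$ of the $h_k$, with at most $\ell_x$ terms in $y_x$, such that $h$ is a linear combination of those left after any $s$ are deleted. No coefficient depends on the values of the $h_k$.
\end{lemma}

The case $N=0$ is trivial. For $N\ge1$, the next two subsections are the proof.

\subsection{Encoding Phase}
Write $1,2,\dots,N$ in each of $s+1$ rows. Reading row by row, cut this array into consecutive \textit{pieces} $P_1,P_2,\dots$ of $\ell_1,\ell_2,\dots$ cells, stopping when the cells run out. A sender that gets no cell sends $0$ and is ignored. A piece has at most $N$ cells, so it contains no index twice and meets at most two rows.

Form a graph whose vertices are the rows $1,\dots,s+1$ and a \textit{sink} $0$, with one arc for each piece:
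\begin{itemize}
\item a piece inside row $r$ is an arc $r\to0$;
\item a piece that meets rows $r$ and $r+1$ is an arc $r\to r+1$.
\end{itemize}
There may be parallel arcs to the sink, but at most one arc joins two given rows.

For each index $k$, start a \textit{$k$-walk} from every row, with one rule:
\begin{quote}
Leave the current row along the piece that contains its copy of $k$, going against the arc if necessary.
\end{quote}
A walk never leaves a row along the piece by which it arrived, since that piece would contain $k$ twice. It therefore never turns back, and it ends at the sink.

Let $c_{xk}$ be the number of $k$-walks that cross $P_x$ forwards minus the number that cross it backwards. Sender $x$ sends
\begin{equation}\label{eq:enc}
y_x=\sum_{k=1}^N c_{xk}h_k .
\end{equation}
A $k$-walk uses only pieces that contain $k$, so $y_x$ has at most $\ell_x$ terms.

\subsection{Decoding Phase}
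The stragglers own at most $s$ arcs, and $s$ arcs cannot connect $s+2$ vertices. Hence, ignoring directions, the graph on all the vertices with only these arcs has a component $I$ that does not contain the sink. Put $\varepsilon_x=1$ if the arc $P_x$ leaves $I$, $\varepsilon_x=-1$ if it enters $I$, and $\varepsilon_x=0$ otherwise. Every straggler has $\varepsilon_x=0$.

The sum $\sum_x\varepsilon_xc_{xk}$ counts the exits of $k$-walks from $I$ minus their entries into $I$. Exactly $|I|$ of these walks start in $I$ and none ends there, so the sum is $|I|$ for every $k$. Therefore
\begin{equation}\label{eq:dec}
h=\frac{1}{|I|}\sum_x\varepsilon_xy_x ,
\end{equation}
which proves Lemma \ref{lem:code}.\hfill$\square$

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
We have $n_i\le K$ and $\sum_in_i=(s_e+1)K$. Apply Lemma \ref{lem:code} to $g=\sum_kg_k$ with $s=s_e$ and $\ell_i=n_i$. This gives $G_1,\dots,G_n$, any $n-s_e$ of which yield $g$, where $G_i$ is a sum of $n_i$ terms $b_{ik}g_k$.

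Next, $m_iD_0=(s_w+1)n_i$, and hence $D_0\le n_i$. Apply Lemma \ref{lem:code} to the $n_i$ terms of $G_i$ with $s=s_w$ and $\ell_1=\dots=\ell_{m_i}=D_0$. This gives $G_{i1},\dots,G_{im_i}$, each computable from $D_0$ sub-datasets, any $m_i-s_w$ of which yield $G_i$. Let $W_{(i,j)}$ send $G_{ij}$ and let $E_i$ send $G_i$.
\end{proof}

The proof of Theorem \ref{thm:main} is now complete. Each of the $s+1$ $k$-walks crosses an arc at most once, so $|c_{xk}|\le s+1$. The coefficients of a worker are thus integers of magnitude at most $(s_e+1)(s_w+1)$, however large the system is. We illustrate the scheme with two examples.

\textbf{Example 1 (continued)}: In the first layer, there are two rows of nine cells and three pieces of six cells. With $u=g_1+g_2+g_3$, $v=g_4+g_5+g_6$ and $w=g_7+g_8+g_9$, we get
\[
G_1=2u+v,\qquad G_2=w-u,\qquad G_3=v+2w,
\]
and $g=G_1+G_2=G_3-G_2=(G_1+G_3)/2$. The workers of $E_1$ send
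\begin{align*}
G_{11}&=4g_1+4g_2+2g_3+g_4,\\
G_{12}&=g_5+g_6-2g_1-2g_2,\\
G_{13}&=2g_3+g_4+2g_5+2g_6,
\end{align*}
and $E_1$ recovers $G_1$ by the same three formulas.

\textbf{Example 2}: For one layer with $N=p=5$, $s=2$ and $\ell_x=3$, the cells belong to the following pieces:
\[
\begin{array}{c|ccccc}
k&1&2&3&4&5\\\hline
\text{row }1&P_1&P_1&P_1&P_2&P_2\\
\text{row }2&P_2&P_3&P_3&P_3&P_4\\
\text{row }3&P_4&P_4&P_5&P_5&P_5
\end{array}
\]
The three $1$-walks are $(P_1)$, $(P_2,P_1)$ and $(P_4,P_2,P_1)$. Treating the other indices likewise gives
\begin{align*}
y_1&=3h_1+h_2+h_3, & y_2&=h_4+h_5-2h_1,\\
y_3&=2h_2+h_3+2h_4, & y_4&=2h_5-h_1-h_2,\\
y_5&=h_3+h_4+3h_5 .
\end{align*}
If senders $2$ and $5$ straggle, their arcs are $1\to2$ and $3\to0$. Then $I=\{1,2\}$ and $h=(y_1+y_3+y_4)/2$.

\section{Load Analysis and Design Optimization}\label{sec:load}
In this section, we reuse the two arguments above to find all feasible loads. We begin with unbalanced allocation, which \cite{tang} leaves for future work, and then return to equal loads.

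\subsection{Analysis of Unbalanced Loads}
Suppose that $W_{(i,j)}$ may hold at most $D_{ij}$ sub-datasets, where $D_{ij}$ is a nonnegative integer. Let $\kappa_i$ be the largest $t\in\{0,\dots,K\}$ such that
\begin{equation}\label{eq:kappa}
\sum_{j=1}^{m_i}\min\{D_{ij},t\}\ge(s_w+1)t .
\end{equation}

\begin{theorem}\label{thm:general}
A tolerant scheme with these limits exists if and only if $\sum_i\kappa_i\ge(s_e+1)K$. In that case a linear one exists.
\end{theorem}
\begin{proof}
Suppose that $E_i$ protects $t$ sub-datasets in a tolerant scheme. Its workers hold at least $(s_w+1)t$ copies of them, and $W_{(i,j)}$ holds at most $\min\{D_{ij},t\}$ of these copies. So $t\le\kappa_i$. Summing over $i$ and using \eqref{eq:protect} proves necessity.

Conversely, apply Lemma \ref{lem:code} to $g$ with $s=s_e$ and $\ell_i=\kappa_i$. Pad each resulting $G_i$ with zero vectors to exactly $\kappa_i$ terms. By \eqref{eq:kappa}, the lemma applies to these terms with $s=s_w$ and $\ell_j=\min\{D_{ij},\kappa_i\}$, and gives the messages of the workers.
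\end{proof}

\subsection{Optimization of Equal Loads}
\begin{corollary}\label{cor:equal}
The minimum load of a tolerant scheme is the least positive integer $D$ with
\begin{equation}\label{eq:exact}
\sum_{i=1}^n\min\left\{K,\left\lfloor\frac{m_iD}{s_w+1}\right\rfloor\right\}\ge(s_e+1)K .
\end{equation}
It equals $D_0$ if and only if the hypotheses of Theorem \ref{thm:main}(b) hold.
\end{corollary}
\begin{proof}
Set $D_{ij}=D$. Since $m_i\ge s_w+1$, condition \eqref{eq:kappa} reduces to $m_iD\ge(s_w+1)t$, which gives \eqref{eq:exact}. For an integer $D=D_0$, the $i$-th summand is $\min\{K,\lfloor n_i\rfloor\}\le n_i$, and the right side is $\sum_in_i$. So \eqref{eq:exact} holds exactly when every $n_i$ is an integer not exceeding $K$.
\end{proof}

\textbf{Example 3}: In \cite[Section II-B]{tang}, the condition $(s_e+1)\sum_{i\in\mathcal{F}}m_i\ge M$ for $|\mathcal{F}|=n-s_e$ is stated to guarantee that the bound is attained. It cannot replace $n_i\le K$. Take $(m_1,\dots,m_4)=(3,1,1,1)$, $s_e=2$, $s_w=0$ and $K=6$. The condition holds for every $\mathcal{F}$, and $D_0=3$ and all $n_i$ are integers. However, each sub-dataset must be held under at least two of the three small edge nodes, so $3D\ge12$. By \eqref{eq:exact}, the minimum load is $4$.

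\section{Related Works}\label{sec:related}
Tandon et al.\ \cite{tandon} proved the single-layer lower bound by counting copies. Reisizadeh et al.\ \cite{reisizadeh} extended that reasoning to regular trees in which the inner nodes also compute. Our proof of Theorem \ref{thm:main}(a) adapts their idea. Nesting single-layer codes is likewise taken from \cite{reisizadeh,tang}.

\begin{table*}[t]
\caption{Arguments for a Single Layer with $p$ Equally Loaded Senders and $s$ Stragglers.}
\label{tab:related}
\centering
\begin{tabular}{l l l c}
\hline
Ref. & Why decoding succeeds & Decoder & Optimal load when $(s+1)\nmid p$\\
\hline
\cite{tandon} (fractional), \cite{charalambides,ouazzou} & Pigeonhole principle & Sum & No\\
\cite{tandon} (cyclic), \cite{wang} & General position of a random matrix & Linear system & Yes\\
\cite{raviv,halbawi,jahani,gholami} & MDS property or degree bound & Linear system or interpolation & Yes\\
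This work & $s$ arcs cannot connect $s+2$ vertices & Signed sum, one division & Yes\\
\hline
\end{tabular}
\end{table*}

The difference lies in the single-layer code, as Table \ref{tab:related} shows. For the upper layer, Tang et al.\ \cite{tang} refer to Wang et al.\ \cite{wang}, who follow the cyclic code of \cite{tandon}. They draw a random matrix, prove two general position properties, and invert a submatrix for each sub-dataset. Raviv et al.\ \cite{raviv} and Halbawi et al.\ \cite{halbawi} obtained deterministic codes from cyclic MDS codes and Reed--Solomon codes.

Jahani-Nezhad and Maddah-Ali \cite{jahani} gave a polynomial code for any allocation. Gholami et al.\ \cite{gholami} extended it to two layers and noted that it covers the setting of \cite{tang}. Specialized to that setting, their argument is also short. In each layer, it takes an allocation with $s+1$ copies of every sub-dataset, attaches to each sub-dataset a polynomial that vanishes at the senders not holding it, bounds the degree, and applies Lagrange interpolation. Our proof keeps only the allocation and replaces the algebraic steps by a count of walks. The polynomial method also handles prescribed allocations, adversarial nodes and shorter messages. These are not part of Theorem \ref{thm:main}, and our code does not address them.

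The nearest elementary construction is fractional repetition \cite{tandon}, where $s+1$ disjoint groups each hold all the data and some group has no straggler. It is the case of Lemma \ref{lem:code} in which no piece meets two rows. Charalambides et al.\ \cite{charalambides} and Ou-azzou et al.\ \cite{ouazzou} kept disjoint groups for general $p$, at the price of unequal loads. Disjoint groups cannot prove Theorem \ref{thm:main}(b): for $p=3$ and $s=1$, one group is a single sender, which must hold all the data instead of two thirds.

Our cutting of the array is McNaughton's wrap-around rule from scheduling \cite{mcnaughton}, and it produces the cyclic allocation used in \cite{wang,tang}. Identity \eqref{eq:dec} is the classical conservation of flow across a cut \cite{ford}. For three equally loaded senders and one straggler, our code is the introductory example of \cite{tandon} up to scaling and relabeling. Glasgow and Wootters \cite{glasgow} also represent machines as the edges of a graph, but their vertices are data blocks and their recovery is approximate.

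\section{Conclusion}\label{sec:conclusion}
We proved the computational trade-off of hierarchical gradient coding with two counts: copies of a sub-dataset for the lower bound, and walks across a cut for the scheme. The resulting code has small integer coefficients, and the same counts determine all feasible loads. It would be interesting to know whether a similar argument can attain the communication--computation trade-off of \cite{jahani,gholami}.

\appendix[Proof of Corollary \ref{cor:layers}]
Fix $k$. A worker protects $\mathcal{D}_k$ if it holds it, and a node in layer $l-1$ protects $\mathcal{D}_k$ if at least $s_l+1$ of its children do.

If a node does not protect $\mathcal{D}_k$, then some choice of stragglers in its subtree makes its output independent of $g_k$. This is clear for a worker. For a node in layer $l-1$, let it hear from $q_l-s_l$ children that do not protect $\mathcal{D}_k$, and use induction in their disjoint subtrees.

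Hence the master of a tolerant scheme protects $\mathcal{D}_k$. Unfolding the definition gives at least $\prod_l(s_l+1)$ workers that hold $\mathcal{D}_k$, and summing over $k$ gives the bound.

For equality, put $K_0=K$, so that $q_lK_l=(s_l+1)K_{l-1}$ and $K_l\le K_{l-1}$. Starting from the master, suppose that a node in layer $l-1$ must output a sum of $K_{l-1}$ multiples of partial gradients. Lemma \ref{lem:code}, with $s=s_l$ and $\ell_x=K_l$, assigns to each child a sum of $K_l$ such terms. The workers end with load $K_L=K\prod_l(s_l+1)/M$.\hfill$\square$

\end{document}
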